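# Exact conditions for unique solvability of mixed variational inequalities with $P_0$-mappings and economic equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed variational inequalities on a box with a continuous $P_0$ cost mapping and a separable closed convex function. The solution set, completed by solutions at infinity, turns out to be always nonempty and connected. This gives necessary and sufficient conditions for the problem to have exactly one solution for every constant term. For two convex functions whose subdifferentials have the same domain, we determine exactly when this property passes from the first to the second for all such cost mappings. The answer involves only kinks, affine pieces, and finiteness of the slopes at infinity. The existence and uniqueness theorem of Konnov and Volotskaya follows without its differentiability and $Z$ assumptions, and with strict convexity and superlinear growth in place of strong convexity. We also characterize when the equilibrium set is nonempty and bounded in a market with homogeneous gross substitutes demand and in an oligopoly with concave industry revenue.

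## 1. Introduction

Many equilibrium models combine a continuous interaction between agents with individual supply or cost laws that have jumps and flat parts. Such models lead to the *mixed variational inequality* (MVI): find $x^*\in\operatorname{dom}f$ such that

$$\langle G(x^*)-q,\,x-x^*\rangle+f(x)-f(x^*)\ge 0\quad\forall x\in K. \tag{1.1}$$

Here $K\subseteq\mathbb R^n$ is a box, $G:K\to\mathbb R^n$ is continuous, $f(x)=\sum_i f_i(x_i)$ is convex, and $q\in\mathbb R^n$. We write $S(f,q)$ for the solution set. Following [15], we call the pair $(G,f)$ *globally uniquely solvable* (GUS) if $S(f,q)$ is a singleton for every $q$.

Konnov and Volotskaya [14] studied (1.1) for $P_0$-mappings $G$, which arise in economics where monotonicity fails. They proved unique solvability when all the $f_i$ are strongly convex [14, Theorem 4.6]. Their Theorem 4.7 requires strong convexity only for $i>k$. In exchange, $G$ must be differentiable, its Jacobian must be a $Z$-matrix, and the leading $k\times k$ block of the Jacobian minus a fixed $\varepsilon I$ must be a $P$-matrix. Later work treated full and partial regularization, as well as multivalued and partitionable problems, under sufficient conditions of $P$ or coercivity type; see [2, 6, 12, 13].

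Exact conditions are known in more special settings. For affine $G$ we mention the theorems of Sandberg and Willson [21, 22] on a linear mapping plus a strictly increasing diagonal one, and the description of $P_0$-matrices of class $Q$ in [1]. Monotone networks are treated in [5], and ranges of sums of monotone operators in [4]. Megiddo and Kojima [15] characterized the GUS property of complementarity problems through an associated homeomorphism. For nonlinear $P_0$ problems, the closest results are those of Facchinei [7], Gowda and Sznajder [10], and Ravindran and Gowda [19]. They show that a bounded isolated part of the solution set is the whole set, and that a nonempty bounded solution set is connected and stable; see also [8]. These results start from a given bounded set of solutions, and they do not say which properties of $f$ govern unique solvability.

We answer this question for continuous $P_0$-mappings on boxes and separable closed convex $f$. We first prove that the solutions, together with the solutions at infinity, form a nonempty connected set (Theorem 4.1). Our main results follow from this fact. Theorem 4.3 is a necessary and sufficient condition for the GUS property. Theorem 4.4 considers two functions $f,g$ with $\operatorname{dom}\partial f=\operatorname{dom}\partial g$ and states exactly when the GUS property of $(G,f)$ implies that of $(G,g)$ for all such $G$. In particular, the sizes of the slopes and curvatures of $f$ play no role. Theorem 4.6 shows that coordinates with strictly convex superlinear $f_i$ may be frozen when proving unique solvability; it contains Theorems 4.6–4.8 of [14]. Approximation by univalent mappings, which underlies our connectedness proof, is the idea of [10]. We combine it with a coordinatewise compactification of the graph of $G$ and a deformation of the graphs of the $\partial f_i$.

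We use the compact line $\overline{\mathbb R}=[-\infty,+\infty]$, and $\mathbb R^n_>$ denotes the set of positive vectors. For an index set $L$ we put $x_L=(x_i)_{i\in L}$. A *continuum* is a nonempty compact connected set. An interval or a continuum is *nondegenerate* if it has more than one point.

Let $\varphi:\mathbb R\to\mathbb R\cup\{+\infty\}$ be closed, proper, and convex. Its left and right derivatives are denoted by $\varphi^-$ and $\varphi^+$. Both are $-\infty$ to the left of $\operatorname{dom}\varphi$ and $+\infty$ to the right of it. We extend them to $\overline{\mathbb R}$ by

$$\varphi^-(-\infty)=-\infty,\quad \varphi^+(-\infty)=\lim_{t\to-\infty}\varphi^+(t),\quad \varphi^-(+\infty)=\lim_{t\to+\infty}\varphi^-(t),\quad \varphi^+(+\infty)=+\infty .$$

**Definition 1.1.** A point $t\in\overline{\mathbb R}$ is a *kink* of $\varphi$ if $\varphi^-(t)<\varphi^+(t)$. The function $\varphi$ is *superlinear* if neither $+\infty$ nor $-\infty$ is a kink. It is *strictly convex* if it is not finite and affine on any nondegenerate interval.

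Thus a kink at infinity is a finite asymptotic slope, and superlinearity means that $\varphi(t)/|t|\to+\infty$ as $|t|\to\infty$. Strongly convex functions are strictly convex and superlinear. The following facts are standard.

**Lemma 1.2** (see [20, Section 24]).

(a) *The functions $\varphi^-\le\varphi^+$ are nondecreasing, $\varphi^-$ is lower semicontinuous, and $\varphi^+$ is upper semicontinuous on $\overline{\mathbb R}$. For real $t$, $\partial\varphi(t)=[\varphi^-(t),\varphi^+(t)]\cap\mathbb R$.*

(b) *If $s\in\partial\varphi(t)$, $s'\in\partial\varphi(t')$, and $t<t'$, then $s\le s'$, and $s=s'$ implies that $\varphi$ is affine on $[t,t']$. If $\varphi$ is affine on $[t,t']$, its slope there is a subgradient at every point of $[t,t']$.*

## 2. Economic equilibrium models

We return to the two models of [14]. In both, $q=0$, and $f_i$ is convex and continuous on $K_i=[\alpha_i,\beta_i]\cap\mathbb R$ and equals $+\infty$ elsewhere. We put

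$$U=\{i\mid \beta_i=+\infty\},\qquad c_i=f_i^-(+\infty)\quad(i\in U). \tag{2.1}$$

**Model 2.1** (Walrasian equilibrium). The price of commodity $i$ ranges over $K_i$, where $\alpha_i>0$. Demand is a mapping $D:\mathbb R^n_>\to\mathbb R^n$, and the supply of commodity $i$ is described by $\partial f_i$. Equilibrium prices are the solutions of (1.1) with $G=-D$. The set $U$ consists of the commodities without a price ceiling, and $c_i$ is the supply capacity, possibly infinite.

**Model 2.2** (oligopolistic equilibrium). Firm $i$ chooses an output $x_i\in K_i$, where $\alpha_i=0$, and receives the profit $x_ip(\sigma_x)-f_i(x_i)$, where $\sigma_x=\sum_jx_j$. Suppose that the inverse demand $p$ is continuously differentiable and nonincreasing on $[0,+\infty)$ and that the revenue $\mu(\sigma)=\sigma p(\sigma)$ is concave. Then the Nash equilibria are the solutions of (1.1) with

$$G_i(x)=-p(\sigma_x)-x_ip'(\sigma_x); \tag{2.2}$$

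see [14, 17]. Here $c_i$ is the limiting marginal cost of a firm without an output bound.

## 3. Technical preliminaries

**Definition 3.1** (see [14, 16]). A mapping $F$ on a box is a *$P_0$-mapping* if for any distinct $x,x'$ there is an index $i$ with $x_i\ne x_i'$ and $(x_i-x_i')(F_i(x)-F_i(x'))\ge0$. It is a *$P$-mapping* if the product can always be made positive. It is a *strict $P$-mapping* if $F-\gamma I$ is a $P$-mapping for some $\gamma>0$.

Unless stated otherwise, we assume the following.

(A1) $K=\prod_iK_i$, where $K_i$ is a nonempty closed interval of $\mathbb R$ with endpoints $\alpha_i\le\beta_i$ in $\overline{\mathbb R}$.

(A2) $G:K\to\mathbb R^n$ is a continuous $P_0$-mapping.

(A3) $f(x)=\sum_if_i(x_i)$, where $f_i$ is closed, proper, and convex, and $\operatorname{dom}f_i\subseteq K_i$.

The functions of [14] satisfy (A3) after we set $f_i=+\infty$ outside $K_i$. We write $\overline K_i=[\alpha_i,\beta_i]\subseteq\overline{\mathbb R}$, $\Omega_i=\operatorname{dom}\partial f_i$, and $\Omega=\prod_i\Omega_i$. Problem (1.1) says that $q-G(x^*)\in\partial f(x^*)$. So $x\in K$ is a solution if and only if $y=G(x)$ satisfies

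$$f_i^-(x_i)\le q_i-y_i\le f_i^+(x_i),\quad i=1,\dots,n. \tag{3.1}$$

These inequalities also make sense for infinite $x_i$ and $y_i$. Let $\Gamma$ be the graph of $G$, and let $\overline\Gamma$ be its closure in $\overline{\mathbb R}^{2n}$. A point $(x,y)\in\overline\Gamma$ is called *finite* if $x\in\mathbb R^n$, and *infinite* otherwise. The finite points are exactly the points of $\Gamma$, and they form an open subset of the compact space $\overline\Gamma$.

**Definition 3.2.** The set of points of $\overline\Gamma$ satisfying (3.1) is denoted by $\overline S(f,q)$. Its infinite points are called *solutions at infinity*.

We now name the two obstructions to the GUS property. Neither involves $q$ or the numerical values of the derivatives of $f$.

**Definition 3.3.** An infinite point $(x,y)\in\overline\Gamma$ is an *escape point* for $f$ if each index $i$ satisfies one of the following conditions:

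(E1) $y_i$ is finite, and $x_i$ belongs to $\Omega_i$ or is an infinite kink of $f_i$;

(E2) $y_i=-\infty$ and $x_i\ge\sup\Omega_i$;

(E3) $y_i=+\infty$ and $x_i\le\inf\Omega_i$.

**Definition 3.4.** Two distinct points $x,x'\in\Omega$ form a *degenerate pair* for $f$ if each index $i$ satisfies one of the following conditions:

(D1) $(x_i-x_i')(G_i(x)-G_i(x'))<0$;

(D2) $G_i(x)=G_i(x')$, and $f_i$ is affine on the segment (possibly a point) joining $x_i$ and $x_i'$;

(D3) $x_i=x_i'$, and this point is a kink of $f_i$.

**Lemma 3.5.** (i) *The escape points are exactly the points that are solutions at infinity for some $q$.*

(ii) *Any two distinct points of $S(f,q)$ form a degenerate pair.*

*Proof.* (i) If $y_i$ is finite, the $i$th condition in (3.1) holds for some $q_i$ exactly when $[f_i^-(x_i),f_i^+(x_i)]$ contains a real number. This is (E1). If $y_i=-\infty$, the condition reads $f_i^+(x_i)=+\infty$, which is (E2). The case $y_i=+\infty$ is symmetric.

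(ii) If $x_i\ne x_i'$, Lemma 1.2(b) gives (D1) or (D2). If $x_i=x_i'$, then either (D2) holds or $\partial f_i(x_i)$ has two distinct elements, which gives (D3). □

## 4. General existence and uniqueness results

The proofs of the results in this section are given in the appendix. We start with the structure of the completed solution set.

**Theorem 4.1.** *For every $q$, the set $\overline S(f,q)$ is nonempty, compact, and connected.*

The set $S(f,q)$ itself need not be connected. For $K=\mathbb R^2$, $f=0$, $q=0$, and $G(x)=(x_2^2-1,0)$, it consists of the two lines $x_2=\pm1$. The solutions at infinity with $x_1=+\infty$ and $|x_2|\le1$ join them.

**Corollary 4.2.** *The set $S(f,q)$ is nonempty and bounded if and only if $\overline S(f,q)$ contains no solution at infinity. In this case $S(f,q)$ is a continuum, and so is $S(f,q')$ for all $q'$ near $q$.*

The sufficiency here is a compactness statement, in the spirit of exceptional families [11]. The necessity depends on the $P_0$ property, and it allows us to transfer information between different functions $f$. The last sentence of the corollary corresponds to the results of [7, 10, 19].

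**Theorem 4.3.** (i) *The set $S(f,q)$ is nonempty and bounded for every $q$ if and only if there is no escape point for $f$.*

(ii) *The set $S(f,q)$ has at most one element for every $q$ if and only if there is no degenerate pair for $f$.*

*Hence $(G,f)$ is GUS if and only if there is neither an escape point nor a degenerate pair. The solution then depends continuously on $q$.*

The next theorem identifies the features of $f$ on which the GUS property depends.

**Theorem 4.4.** *Let $f$ and $g$ satisfy* (A3), *and let $\operatorname{dom}\partial f=\operatorname{dom}\partial g$. The following statements are equivalent.*

(i) *For every $G$ satisfying* (A2), *if $(G,f)$ is GUS, then $(G,g)$ is GUS.*

(ii) *For each index $i$:*

- (C1) *every infinite kink of $g_i$ is a kink of $f_i$;*
- (C2) *every nondegenerate interval on which $g_i$ is affine contains a nondegenerate interval on which $f_i$ is affine;*
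- (C3) *if $g_j$ is not strictly convex for some $j\ne i$, then every finite kink of $g_i$ is a kink of $f_i$.*

**Corollary 4.5.** *Let $(G,f)$ be GUS, and let $h(x)=\sum_ih_i(x_i)$, where each $h_i:\mathbb R\to\mathbb R$ is convex and differentiable. Then $(G,f+h)$ is GUS. In particular, if $G$ is a continuous $P_0$-bijection of $\mathbb R^n$ and $d_1,\dots,d_n:\mathbb R\to\mathbb R$ are continuous and nondecreasing, then $x\mapsto G(x)+(d_i(x_i))_{i=1}^n$ is a homeomorphism of $\mathbb R^n$.*

No strict $P$ property or strict convexity is needed here. For example, the corollary applies to the nonmonotone mapping $G(x)=(x_2^3,-x_1)$, whose Jacobian has zero diagonal.

We now turn to the situation of [14, Theorem 4.7]. Split the indices into two sets $L$ and $I$. For $z\in K_I=\prod_{i\in I}K_i$, the *reduced problem at $z$* is the MVI on $K_L$ with the mapping $G_L(\cdot,z)$, the function $\sum_{i\in L}f_i$, and the constant term $q_L$. If $L=\emptyset$, it is regarded as having exactly one solution.

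**Theorem 4.6.** *Fix $q$, and let $f_i$ be superlinear for all $i\in I$.*

(i) *If the reduced problem has a nonempty bounded solution set for every $z\in K_I$, then $S(f,q)$ is nonempty and bounded.*

(ii) *If the reduced problem has exactly one solution for every $z\in K_I$, and $f_i$ is strictly convex for all $i\in I$, then $S(f,q)$ is a singleton.*

No uniformity with respect to $z$ is assumed.

**Corollary 4.7.** *Let $f_i$ be strictly convex and superlinear for all $i\in I$. Suppose that one of the following conditions holds:*

(a) *$L=\emptyset$;*

(b) *$G_L(\cdot,z)$ is a strict $P$-mapping for every $z\in K_I$, with a constant that may depend on $z$;*

(c) *$K_L$ is bounded, and $G_L(\cdot,z)$ is a $P$-mapping for every $z\in K_I$.*

*Then $(G,f)$ is GUS.*

A differentiable mapping on a box whose Jacobian is everywhere a $P$-matrix is a $P$-mapping [16]. Therefore cases (a), (b), and (c) contain Theorems 4.6, 4.7, and 4.8 of [14], respectively. Differentiability, the $Z$ property, and the uniform constant have been removed, and strong convexity has been weakened.

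The argument in [14] for case (b) asserts that adding $\varepsilon x_i$ to $G_i$ for $i\in I$ produces a strict $P$-mapping. This can fail even under the hypotheses made there. Take $G(x)=(x_1-x_2^2,\,x_2^2-x_1)$ on $\mathbb R^2_+$ and $L=\{1\}$. The regularized Jacobian minus $\gamma I$ has determinant $(1-\gamma)(\varepsilon-\gamma)-2\gamma x_2$, which is negative for large $x_2$, whatever $\gamma>0$ is. Our proof does not use that assertion.

Finally, the two classes paired in Corollary 4.7(a) cannot be enlarged. Part (i) below is a nonlinear form of an observation in [21].

**Proposition 4.8.** *Assume only* (A1).

(i) *Let $G:K\to\mathbb R^n$. If* (1.1) *with $q=0$ has at most one solution for every separable $f$ that is continuous and strongly convex on $K$, then $G$ is a $P_0$-mapping.*

(ii) *Let $f$ be any closed proper convex function with $\operatorname{dom}f\subseteq K$. If $(G,f)$ is GUS for every affine $P_0$-mapping $G$, then $f$ is separable, and its components are strictly convex and superlinear.*

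## 5. Application to the Walrasian equilibrium model

In Model 2.1, let $D$ be continuous and positively homogeneous of degree zero. Assume also gross substitutability: $D_i$ is nondecreasing in $p_j$ for $j\ne i$. We do not assume differentiability. The following comparison is classical.

**Lemma 5.1.** *Let $p,u\in\mathbb R^n_>$ and $\lambda=\max_jp_j/u_j=p_i/u_i$. Then $D_i(p)\le D_i(u)$. Consequently, $G=-D$ satisfies* (A2).

*Proof.* We have $p\le\lambda u$, with equality in coordinate $i$. Hence $D_i(p)\le D_i(\lambda u)=D_i(u)$. Two distinct vectors can be labelled so that $\lambda>1$, and the index $i$ then verifies the $P_0$ property. □

**Theorem 5.2.** *The set of equilibrium prices is nonempty and bounded if and only if there exists $u\in\mathbb R^n_>$ such that*

$$D_i(u)<c_i\quad\forall i\in U. \tag{5.1}$$

*Proof.* Let the equilibrium set be nonempty and bounded. By Corollary 4.2, problem (1.1) with $q=(\varepsilon,\dots,\varepsilon)$ has a solution $u$ for some $\varepsilon>0$. Then $\varepsilon+D_i(u)\le f_i^+(u_i)\le c_i$ for $i\in U$.

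Conversely, let (5.1) hold, and suppose that $(x,y)=\lim_k(p^k,-D(p^k))$ is a solution at infinity. After passing to a subsequence, the same index $i$ maximizes $p_j^k/u_j$ for all $k$. Then $x_i=+\infty$, so $i\in U$. By (3.1) and Lemma 5.1, $c_i\le-y_i\le D_i(u)$, contrary to (5.1). Corollary 4.2 completes the proof. □

For uniqueness we use the idea of connected substitutes from [3]; see also [9]. Say that $i$ is *linked to* $j\ne i$ at $p$ if $D_i(p+te_j)>D_i(p)$ for all $t>0$, where $e_j$ is the $j$th coordinate vector.

**Corollary 5.3.** *Suppose that, at each $p\in K$, every commodity is joined by a chain of links (possibly empty) to a commodity $j$ with strictly convex $f_j$. Then there is at most one equilibrium, and it exists if and only if* (5.1) *holds for some $u\in\mathbb R^n_>$.*

*Proof.* Let $p\ne v$ be equilibria, labelled so that $\lambda=\max_jp_j/v_j>1$. Let $J$ be the set of maximizing indices, and let $i\in J$. Lemma 1.2(b) gives $D_i(p)\ge D_i(v)$, and Lemma 5.1 gives the reverse inequality. So $D_i(p)=D_i(v)$, and $f_i$ is not strictly convex.

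If $i$ were linked at $p$ to some $j\notin J$, then $t=\lambda v_j-p_j>0$ would give
$$D_i(p)<D_i(p+te_j)\le D_i(\lambda v)=D_i(v),$$
which is false. Thus a chain starting in $J$ stays in $J$, contrary to the hypothesis. The existence statement now follows from Theorem 5.2. □

This contains Propositions 5.4 and 5.8 and Theorem 5.7 of [14]. It also covers finite supply capacities without price ceilings.

## 6. Application to the oligopolistic equilibrium model

We keep the assumptions of Model 2.2 and put $p_\infty=\lim_{\sigma\to\infty}p(\sigma)\in[-\infty,+\infty)$. The $P_0$ property was derived in [14] from second derivatives of $p$. These are not needed.

**Lemma 6.1.** *The mapping* (2.2) *satisfies* (A2). *Moreover, $G_i(x)\to-p_\infty$ for each $i$ as $\sigma_x\to\infty$.*

*Proof.* Since $0\le x_i\le\sigma_x$ and $p'\le0$, we have
$$\mu'(\sigma_x)\le-G_i(x)\le p(\sigma_x).$$
The nonincreasing function $\mu'$ has the same limit as $\mu(\sigma)/\sigma=p(\sigma)$. This proves the second statement.

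Let $x\ne u$, with $\sigma=\sigma_x\ge\tau=\sigma_u$. If $u=0$, any $i$ with $x_i>0$ satisfies $-G_i(x)\le p(0)=-G_i(u)$. Otherwise there is an index $i$ with $x_i>u_i$ and $x_i/\sigma\ge\theta:=u_i/\tau$. Indeed, take a firm whose market share is larger at $x$, or, if all the shares agree, any firm with a positive share. Then

$$-G_i(x)\le p(\sigma)+\theta\sigma p'(\sigma)=(1-\theta)p(\sigma)+\theta\mu'(\sigma)\le(1-\theta)p(\tau)+\theta\mu'(\tau)=-G_i(u).\qquad\square$$

**Theorem 6.2.** *The set of Nash equilibria is nonempty and bounded if and only if*

$$c_i>p_\infty\quad\forall i\in U. \tag{6.1}$$

*If all the $f_i$ are strictly convex, there is at most one equilibrium, and it exists if and only if* (6.1) *holds.*

*Proof.* By Lemma 6.1, the infinite points of $\overline\Gamma$ are the pairs $(x,y)$ with $x\in\prod_j\overline K_j\setminus K$ and $y_j=-p_\infty$ for all $j$. Such a pair is a solution at infinity exactly when
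$$f_j^-(x_j)\le p_\infty\le f_j^+(x_j)\quad\forall j.$$
For each $j$ these inequalities hold at the largest $t\in\overline K_j$ with $f_j^-(t)\le p_\infty$. They hold at $x_j=+\infty$ exactly when $j\in U$ and $c_j\le p_\infty$. So a solution at infinity exists if and only if (6.1) fails, and Corollary 4.2 applies.

If all the $f_i$ are strictly convex, the index supplied by the $P_0$ property satisfies none of (D1)–(D3). Uniqueness follows from Lemma 3.5(ii). □

Thus the output bounds or strong convexity required in [14, Proposition 6.4] can be replaced by the exact condition (6.1).

## 7. Concluding remarks

For a continuous $P_0$-mapping on a box and a separable closed convex function, the GUS property can fail only through an escape point or a degenerate pair. Once $\operatorname{dom}\partial f$ is fixed, both depend on $f$ only through its kinks and affine pieces.

One consequence concerns the partial regularization proposed in [14]. By Theorem 4.4, whether $f+\varepsilon\sum_{i\in I}x_i^2$ yields a GUS problem does not depend on $\varepsilon>0$. The answer is also unchanged if $x_i^2$ is replaced by any differentiable, strictly convex, superlinear function of $x_i\in\mathbb R$.

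Our proofs use the order of the real line in each coordinate. We have not treated multivalued cost mappings or products of higher-dimensional sets.

## Appendix

We prove here the results of Section 4. Let $\phi(t)=\tanh t$, with $\phi(\pm\infty)=\pm1$. Call $r=(r_1,\dots,r_n)$ a *residual system* if each $r_i:\overline K_i\times\overline{\mathbb R}\to\mathbb R$ is continuous, is nondecreasing in each argument, and satisfies

$$r_i(\alpha_i,\eta)\le0\le r_i(\beta_i,\eta)\quad\forall\eta\in\overline{\mathbb R}. \tag{A.1}$$

Put $Z(r)=\{(x,y)\in\overline\Gamma\mid r_i(x_i,y_i)=0\ \forall i\}$.

**Lemma A.1.** *For every residual system $r$, the set $Z(r)$ is a continuum.*

*Proof.* For $\varepsilon>0$, let
$$W_\varepsilon=\{(x,y)\in\overline\Gamma\mid |r_i(x_i,y_i)|\le\varepsilon\ \forall i\}.$$
These compact sets decrease to $Z(r)$ as $\varepsilon\downarrow0$. Define mappings on $K$ by
$$R_i(x)=r_i(x_i,G_i(x)),\qquad R_i^\varepsilon(x)=R_i(x)+\varepsilon\phi(x_i).$$
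If $x_i>x_i'$ and $G_i(x)\ge G_i(x')$, then $R_i^\varepsilon(x)>R_i^\varepsilon(x')$. So $R^\varepsilon$ is a continuous $P$-mapping, by (A2).

By (A.1) and uniform continuity, any finite subset of $K$ lies in a compact box $B=\prod_i[a_i,b_i]\subseteq K$ such that
$$r_i(a_i,\eta)\le\varepsilon,\qquad r_i(b_i,\eta)\ge-\varepsilon\qquad\forall\eta,\ \forall i.$$
For $\|v\|_\infty\le3\varepsilon$, consider the variational inequality on $B$ with the mapping $R^\varepsilon-v$. It has a solution by Brouwer's theorem. The solution $x(v)$ is unique by the $P$ property. It is continuous in $v$, because its graph is closed and $B$ is compact.

If $x_i(v)>a_i$, then $R_i^\varepsilon(x(v))\le v_i$, so $R_i(x(v))\le4\varepsilon$. If $x_i(v)=a_i$, then $R_i(x(v))\le\varepsilon$. Symmetrically, $R_i(x(v))\ge-4\varepsilon$. Therefore

$$(x(v),G(x(v)))\in W_{4\varepsilon}\quad\text{whenever }\|v\|_\infty\le3\varepsilon. \tag{A.2}$$

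In particular, all the sets $W_\varepsilon$ are nonempty, and hence so is $Z(r)$.

Next, let $(x^0,G(x^0))$ and $(x^1,G(x^1))$ lie in $W_{2\varepsilon}$, and choose $B$ containing $x^0$ and $x^1$. For $j=0,1$, the vector $v^j=R^\varepsilon(x^j)$ satisfies $\|v^j\|_\infty\le3\varepsilon$ and $x(v^j)=x^j$. Moving $v$ along the segment $[v^0,v^1]$ and using (A.2), we join the two points by a path in $W_{4\varepsilon}$.

Suppose that $Z(r)$ is disconnected. Being compact, it is covered by two disjoint open sets $O_0,O_1\subseteq\overline{\mathbb R}^{2n}$, each of which meets it. By compactness, $W_{4\varepsilon}\subseteq O_0\cup O_1$ for some $\varepsilon>0$. Since $\Gamma$ is dense in $\overline\Gamma$ and $r$ is continuous, each $O_j$ contains a point of $\Gamma\cap W_{2\varepsilon}$. A path in $W_{4\varepsilon}$ joins these two points, which is impossible. □

**Lemma A.2.** *Let $r$ be a residual system, and let $(x,G(x))$ be an isolated point of $Z(r)$. Suppose that $x'\in K$ and that, for each $i$,*
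$$r_i(x_i',G_i(x'))=0\quad\text{or}\quad(x_i-x_i')(G_i(x)-G_i(x'))<0.$$
*Then $x'=x$.*

*Proof.* Put $y'=G(x')$. If $r_i(x_i',y_i')=0$, let $\tilde r_i=r_i$. Otherwise let

$$\tilde r_i(t,\eta)=\begin{cases}\max\{\phi(t)-\phi(x_i'),\ \min\{r_i(t,\eta),\ \phi(\eta)-\phi(y_i')\}\},&x_i<x_i',\\[2pt] \min\{\phi(t)-\phi(x_i'),\ \max\{r_i(t,\eta),\ \phi(\eta)-\phi(y_i')\}\},&x_i>x_i'.\end{cases}$$

These functions are continuous and nondecreasing, and they satisfy (A.1). So $\tilde r$ is a residual system, and by construction $(x',y')\in Z(\tilde r)$.

In the first case, $\tilde r_i$ and $r_i$ have the same zeros in the open set $\{t<x_i',\ \eta>y_i'\}$, which contains $(x_i,G_i(x))$. In the second case, the same holds for $\{t>x_i',\ \eta<y_i'\}$. Thus $(x,G(x))$ is an isolated point of $Z(\tilde r)$. By Lemma A.1 it is the only point of this set, so $x'=x$. □

*Proof of Theorem 4.1.* Give $\overline K_i\times\overline{\mathbb R}$ the metric
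$$d((t,\eta),(t',\eta'))=\max\{|\phi(t)-\phi(t')|,\ |\phi(\eta)-\phi(\eta')|\},$$
and consider its subsets
$$C_i^-=\{(t,\eta)\mid f_i^-(t)\le q_i-\eta\},\qquad C_i^+=\{(t,\eta)\mid f_i^+(t)\ge q_i-\eta\}.$$
By Lemma 1.2(a), they are closed and cover the whole space. Also, $C_i^-$ is stable under decreasing either coordinate, and $C_i^+$ is stable under increasing either coordinate. Since $\operatorname{dom}f_i\subseteq K_i$, we have $(\alpha_i,\eta)\in C_i^-$ and $(\beta_i,\eta)\in C_i^+$ for all $\eta$. Define

$$r_i(w)=d(w,C_i^-)-d(w,C_i^+). \tag{A.3}$$

If $w\le w'$ and $a\in C_i^-$, then the coordinatewise minimum $w\wedge a$ lies in $C_i^-$, and $d(w,w\wedge a)\le d(w',a)$. So $d(\cdot,C_i^-)$ is nondecreasing. In the same way, $d(\cdot,C_i^+)$ is nonincreasing. Hence $r$ is a residual system.

At every point, at least one of the distances in (A.3) vanishes. So the zero set of $r_i$ is $C_i^-\cap C_i^+$. It follows that $Z(r)=\overline S(f,q)$, and Lemma A.1 applies. □

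*Proof of Corollary 4.2.* The finite points of $\overline S(f,q)$ form the set
$$\Sigma=\{(x,G(x))\mid x\in S(f,q)\},$$
which is open in $\overline S(f,q)$. If there is no solution at infinity, then $\Sigma$ is a continuum by Theorem 4.1, and so is its projection $S(f,q)$. Conversely, if the closed set $S(f,q)$ is nonempty and bounded, then $\Sigma$ is nonempty and compact. By connectedness, $\Sigma=\overline S(f,q)$.

Finally, (3.1) defines a closed subset of $\overline\Gamma\times\mathbb R^n$, and the infinite points of $\overline\Gamma$ form a compact set. Hence the set of those $q$ that admit a solution at infinity is closed. □

*Proof of Theorem 4.3.* Part (i) follows from Corollary 4.2 and Lemma 3.5(i). The sufficiency in (ii) is Lemma 3.5(ii).

For the necessity in (ii), let $x,x'$ be a degenerate pair. Partition the indices into sets $J_1,J_2,J_3$ such that (D1), (D2), (D3) hold on them, respectively. Choose $s_i\in\partial f_i(x_i)$ as follows:

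- for $i\in J_1$, take any subgradient;
- for $i\in J_2$, take $s_i\in\partial f_i(x_i)\cap\partial f_i(x_i')$, which is possible by Lemma 1.2(b);
- for $i\in J_3$, take $s_i$ with $f_i^-(x_i)<s_i<f_i^+(x_i)$.

Put $q=G(x)+s$, so that $x\in S(f,q)$. We claim that $x$ is not the only solution. Suppose that it is.

Define $r_i$ by (A.3) for $i\in J_1\cup J_2$, and put $r_i(t,\eta)=\phi(t)-\phi(x_i)$ for $i\in J_3$. This is a residual system, and $(x,G(x))\in Z(r)$. A point of $Z(r)$ sufficiently close to $(x,G(x))$ has the form $(u,G(u))$ and satisfies
$$u_i=x_i,\qquad f_i^-(x_i)<q_i-G_i(u)<f_i^+(x_i)\qquad(i\in J_3).$$
Then $u\in S(f,q)$, so $u=x$. Thus $(x,G(x))$ is isolated in $Z(r)$.

We have $r_i(x_i',G_i(x'))=0$ for $i\in J_2\cup J_3$, and (D1) holds on $J_1$. Lemma A.2 gives $x'=x$, a contradiction.

Now let $(G,f)$ be GUS, with solution $x(q)$, and let $q^k\to q$. Every cluster point of $(x(q^k),G(x(q^k)))$ in $\overline\Gamma$ lies in $\overline S(f,q)$. By Corollary 4.2, this set is the single point $(x(q),G(x(q)))$. This proves continuity. □

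*Proof of Theorem 4.4.* (ii)⇒(i). Let $(G,f)$ be GUS. The sets $\Omega_i$ are the same for $f$ and $g$. So, by (C1), every escape point for $g$ is an escape point for $f$, and hence there is none. By Theorem 4.3(i) and Corollary 4.2, each $S(g,q)$ is a continuum.

Suppose that $Y=S(g,q)$ is nondegenerate for some $q$. We use the following consequence of the boundary bumping theorem [18, Chapter V]: every point of a nondegenerate metric continuum lies in nondegenerate subcontinua of arbitrarily small diameter. We shrink $Y$ successively for $i=1,\dots,n$ so that its $i$th projection $Y_i$, which is an interval, has this property:

$(*)$ if $g_i$ is affine on a nondegenerate subinterval of $Y_i$, then $f_i$ is affine on that subinterval.

If $g_i$ is affine on no nondegenerate subinterval of $Y_i$, no change is needed. Otherwise (C2) provides a nonempty open interval $T\subseteq Y_i$ on which $f_i$ is affine. Choose a point of $Y$ whose $i$th coordinate lies in $T$. Replace $Y$ by a nondegenerate subcontinuum containing this point, small enough that its $i$th projection lies in $T$. Property $(*)$ then holds, and later shrinkings preserve it.

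Take distinct points $x,x'$ of the final continuum. By Lemma 3.5(ii), they form a degenerate pair for $g$. Condition (D1) does not involve $g$, and (D2) passes from $g$ to $f$ by $(*)$.

Let $i$ satisfy (D3) for $g$. By (A2), there is an index $j$ with $x_j\ne x_j'$ for which (D1) fails. Then $j\ne i$, and $j$ satisfies (D2) for $g$, so $g_j$ is not strictly convex. By (C3), $x_i$ is a kink of $f_i$. Thus $x,x'$ is a degenerate pair for $f$, contrary to Theorem 4.3(ii).

(i)⇒(ii). For each violated condition we construct a mapping $G$ such that $(G,f)$ is GUS and $(G,g)$ is not. In each construction, $G_j(x)=x_j$ for all components not specified, and $z_j$ is a fixed point of $\Omega_j$. We apply Theorem 4.3 together with two observations:

- in a degenerate pair, all the products $(x_i-x_i')(G_i(x)-G_i(x'))$ are nonpositive;
- an escape point has no index with $x_i=y_i=+\infty$ or $x_i=y_i=-\infty$.

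For $a<b$, put $\rho(t)=t-\max\{a,\min\{t,b\}\}$. This function is nondecreasing, vanishes on $[a,b]$, and is strictly increasing on each side of that interval.

*Failure of* (C1). Let $+\infty$ be a kink of $g_1$ but not of $f_1$; the case of $-\infty$ is symmetric. Put $G_1(x)=-e^{-x_1}$. Then $G$ is a $P$-mapping, so there is no degenerate pair. An escape point must have $x_1=+\infty$ and $y_1=0$, and (E1) excludes this for $f$. On the other hand, the point with $x_1=+\infty$, $y_1=0$, and $x_j=y_j=z_j$ for $j>1$ is an escape point for $g$.

*Failure of* (C2). Let $g_1$ be affine on $[a,b]$, and let $f_1$ be affine on no nondegenerate subinterval of $[a,b]$. Put $G_1(x)=\rho(x_1)$. Then $G$ is a $P_0$-mapping without escape points. The points of a degenerate pair can differ only in their first coordinates, and both of these must lie in $[a,b]$. Condition (D2) excludes such a pair for $f$. The points $(a,z_2,\dots,z_n)$ and $(b,z_2,\dots,z_n)$ form a degenerate pair for $g$.

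*Failure of* (C3). Let $t_0\in\mathbb R$ be a kink of $g_1$ but not of $f_1$, and let $g_2$ be affine on $[a,b]$. Put

$$G_1(x)=x_1+x_2,\qquad G_2(x)=-x_1+\rho(x_2)+\min\{|x_1-t_0|,1\}\tanh x_2 .$$

The function $G_2$ is strictly decreasing in $x_1$ and nondecreasing in $x_2$. It is strictly increasing in $x_2$ unless $x_1=t_0$.

Write $\Delta$ for the difference of values at two distinct points. If $\Delta x_1>0$ and $\Delta G_1\le0$, then $\Delta x_2<0$ and $\Delta G_2<0$. So some product $\Delta x_i\,\Delta G_i$ is positive whenever $\Delta x_1\ne0$. This is also true when $\Delta x_j\ne0$ for some $j\ge3$. If the points differ only in the second coordinate, then $\Delta x_2\,\Delta G_2\ge0$, with equality only if $x_1=t_0$. Hence $G$ is a $P_0$-mapping.

The same argument shows that a degenerate pair must have $x_1=x_1'=t_0$ and $\Delta G_1=\Delta x_2\ne0$. The first index must then satisfy (D3), which is impossible for $f$. The points $(t_0,a,z_3,\dots,z_n)$ and $(t_0,b,z_3,\dots,z_n)$ do form a degenerate pair for $g$.

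It remains to exclude an escape point $(x,y)$ for $f$. Its coordinates $x_j$ with $j\ge3$ must be finite. If $x_1=+\infty$, then $y_1\ne+\infty$ forces $x_2=-\infty$, and then $y_2=-\infty$, which is impossible. The case $x_1=-\infty$ is symmetric. If $x_1$ is finite, then $x_2$ is infinite and $y_2=x_2$, which is again impossible. □

*Proof of Corollary 4.5.* The functions $f_i$ and $g_i=f_i+h_i$ have the same subdifferential domain and the same finite kinks. If $g_i$ is affine on an interval, so is each of its two convex summands. If $g_i$ has a finite slope at $+\infty$ or $-\infty$, so has $f_i$. Hence Theorem 4.4 applies.

For the last statement, take $K=\mathbb R^n$, $f=0$, and $h_i'=d_i$. The inverse mapping is continuous by Theorem 4.3. □

*Proof of Theorem 4.6.* For $z\in K_I$, let $f^z$ be obtained from $f$ by replacing $f_i$ with the indicator function of $\{z_i\}$ for each $i\in I$. Then $f^z$ satisfies (A3). The set $S(f^z,q)$ consists of the points $(u,z)$ such that $u$ solves the reduced problem at $z$. For $i\in I$, the $i$th condition in (3.1) for $f^z$ reads

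$$x_i=z_i,\quad\text{or}\quad x_i>z_i,\ y_i=-\infty,\quad\text{or}\quad x_i<z_i,\ y_i=+\infty. \tag{A.4}$$

(i) Suppose that $(x,y)\in\overline S(f,q)$ is infinite. For $i\in I$, put $z_i=x_i$ if $x_i$ is finite, and choose any $z_i\in K_i$ otherwise. By superlinearity and (3.1), $x_i=\pm\infty$ implies $y_i=\mp\infty$ for $i\in I$. So (A.4) holds, and $(x,y)\in\overline S(f^z,q)$. Since $S(f^z,q)$ is nonempty and bounded, this contradicts Corollary 4.2. Hence there is no solution at infinity, and Corollary 4.2 gives the assertion.

(ii) A solution exists by (i). Let $x,x'\in S(f,q)$, put $z=x_I$, and let $r$ be the system (A.3) for $f^z$. By hypothesis $S(f^z,q)=\{x\}$, so $(x,G(x))$ is isolated in $Z(r)$. If $i\in L$ or $x_i'=x_i$, then $r_i(x_i',G_i(x'))=0$. For every other index, strict convexity and Lemma 1.2(b) give (D1). By Lemma A.2, $x'=x$. □

*Proof of Corollary 4.7.* Case (a) is Theorem 4.6(ii) with $L=\emptyset$. In the other cases, it suffices by the same theorem to show that each reduced problem has exactly one solution.

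In case (b), fix $z$, and choose $\gamma>0$ such that $u\mapsto G_L(u,z)-\gamma u$ is a $P$-mapping. The reduced problem is equivalent to the MVI with this mapping and the functions $f_i(t)+\gamma t^2/2$, $i\in L$. Case (a) applies to that MVI.

In case (c), the reduced problem has no solution at infinity, so it is solvable by Corollary 4.2. A $P$-mapping has no degenerate pair, so the solution is unique. □

*Proof of Proposition 4.8.* (i) If $G$ is not a $P_0$-mapping, there are $x\ne x'$ such that (D1) holds whenever $x_i\ne x_i'$. For such $i$, let $f_i$ be a quadratic function with derivatives $-G_i(x)$ at $x_i$ and $-G_i(x')$ at $x_i'$. It is strongly convex by (D1). For the other indices, let
$$f_i(t)=(t-x_i)^2+M|t-x_i|,\qquad M\ge\max\{|G_i(x)|,|G_i(x')|\}.$$
Then both $x$ and $x'$ solve (1.1) with $q=0$.

(ii) Let $s\in\partial f(x)$, $s'\in\partial f(x')$, and $x_i\ne x_i'$. Suppose that $(x_i'-x_i)(s_i'-s_i)\le0$. The affine mapping

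$$G(u)=-s-\frac{u_i-x_i}{x_i'-x_i}\,(s'-s)$$

depends only on $u_i$, and its $i$th component is nondecreasing. It is therefore a $P_0$-mapping. Both $x$ and $x'$ solve (1.1) with this mapping and $q=0$, a contradiction. Hence

$$(x_i'-x_i)(s_i'-s_i)>0\quad\text{whenever }x_i\ne x_i'. \tag{A.5}$$

So the set $\{(x_i,s_i)\mid s\in\partial f(x)\}$ is monotone in $\mathbb R^2$. It is contained in a maximal monotone set, which is the graph of $\partial g_i$ for some closed proper convex function $g_i$ [20, Section 24]. Thus $\partial f\subseteq\partial g$ for $g(x)=\sum_ig_i(x_i)$.

Subdifferentials of closed proper convex functions are maximal cyclically monotone and determine the functions up to constants [20, Theorem 24.9]. Hence $f=g+\text{const}$. By (A.5), each $g_i$ is strictly convex. Solvability for $G=0$ and every $q$ shows that $\partial g_i$ is onto $\mathbb R$, so $g_i$ is superlinear. □
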